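# Online Allocation without Forecasts: Traffic Spikes and Martingale Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online budgeted allocation with small bids and independent items, when the algorithm knows the time horizon but has no traffic forecast. We ask how its competitive ratio depends on the timing of the offline solution's spending. For every family of spending profiles, and every known rational mixture of finitely many families, we show that the optimal ratio is one minus the sharp constant in a maximal inequality for $[0,1]$-valued martingales. This ratio is attained by pricing each advertiser separately. The general algorithm is obtained non-constructively. The matching hard instances are unweighted, with edges that may depend on arrival times.

For two cases we give explicit algorithms, and hard instances with fixed edges. First, suppose that items with uniformly random arrival times supply at least a known fraction $\lambda$ of the optimum, and an oblivious adversary adds any number of unlabeled items. The optimal ratio is $1-\lambda\ln(1/\lambda)$ for $\lambda\ge 1/e$, and $1-1/e$ for smaller $\lambda$. Second, suppose that arrival times are independent of bids and have densities at most a known $\sigma$. Then the ratio $1-(1-1/\sigma)^\sigma$ is achievable, and it is optimal for integer $\sigma$.

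## 1 Introduction

In the *Budgeted Allocation* or *AdWords* problem, a set $Y$ of agents with capacities $c_j$ is given in advance. Items arrive one at a time, each with a weight $w_{ij}$ for every agent $j$, and must be assigned on arrival. An agent pays the total weight it receives, up to its capacity. As is standard in advertising applications, we assume that $w_{ij}\le\gamma c_j$, and state optimal ratios in the limit $\gamma\to0$.

The two extreme arrival models are well understood. The optimal competitive ratio is $1-1/e$ in adversarial order [KVV90, MSVV07, BJN07], and it tends to $1$ in random order [DH09, AD15]. Real traffic fits neither model: much of it is steady, and some of it comes in bursts.

Esfandiari, Korula and Mirrokni [EKM15] modeled this by adding adversarial items to an i.i.d. sequence whose distribution and length are forecast exactly. Let $\lambda$ be the fraction of the optimum that comes from the forecast items. They showed that no algorithm beats $1-(1-\lambda)e^{\lambda-1}$. For weighted instances they gave an algorithm whose guarantee reaches about $0.81$ at $\lambda=1$. It separates the two kinds of traffic by counting items of each type, so it needs both the forecast and many repetitions of every type.

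Their model gives the algorithm two advantages at once: part of the traffic is *spread out over time*, and that part is *known in advance*. This paper isolates the first advantage. How much can be gained from the timing of traffic alone? And is there one answer that covers all assumptions on timing?

**Our Model and Results.** Items arrive independently during $[0,1]$. The algorithm sees the clock but knows nothing about their distributions. An offline solution spends each agent's budget at some expected rate over time. We call the normalized shape of such a rate a *profile*.

*A characterization (Theorem 3.2).* Let $\mathcal F$ be any set of densities. Suppose that we want to recover a fraction $1-L(f)$ of whatever the offline solution spends with profile $f\in\mathcal F$. This is possible if and only if
$$
\mathbb E\sup_{f\in\mathcal F}\Big(\int_0^1 M(t)f(t)\,dt-L(f)\Big)\le \mathbb E\,M(0)
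$$
for every $[0,1]$-valued step martingale $M$. If the inequality holds, the error is at most $4\gamma^{1/3}$, whatever the family and the numbers of agents and items. If it fails, the guarantee already fails on unweighted instances. Corollary 3.3 derives the optimal ratio for every known rational mixture of traffic classes.

*Traffic spikes without a forecast (Theorem 4.1).* Suppose that steady traffic, in random order or i.i.d. from an unknown distribution, supplies at least a $\lambda$ fraction of the optimum. The optimal ratio is
$$
\rho(\lambda)=\begin{cases}1-1/e,&\lambda\le 1/e,\\ 1-\lambda\ln(1/\lambda),&\lambda\ge1/e.\end{cases}
$$
Thus steady traffic begins to help exactly when its share passes $1/e$. The algorithm keeps three numbers per agent, never classifies items, and does not need types to repeat. The table compares the bounds for weighted instances.

| $\lambda$ | 0.7 | 0.8 | 0.9 | 1 |
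|---|---|---|---|---|
| Closed-form guarantee of [EKM15], with a forecast | 0.677 | 0.720 | 0.764 | 0.808 |
| Optimal ratio $\rho(\lambda)$, without a forecast | 0.750 | 0.821 | 0.905 | 1 |
| Upper bound of [EKM15], with a forecast | 0.778 | 0.836 | 0.910 | 1 |

Their upper bound applies in our setting too, by placing the spike at the end of the horizon. Numerically, the last two curves differ by less than $0.044$ for every $\lambda$. A perfect forecast therefore adds little in the worst case.

The two models differ in other respects. We use a clock and an oblivious adversary, and we tune the algorithm to a lower bound on $\lambda$, which [EKM15] does not need. Each fixed tuning has a guarantee for all $\lambda$, given by a tangent line of $\rho$.

*Bounded peaks and bounded drift (Section 5).* Suppose that an adversary chooses the items and gives each an arrival density bounded by $\sigma$. This ranges from random order at $\sigma=1$ to adversarial order as $\sigma\to\infty$. Knowing $\sigma$, we obtain $1-(1-1/\sigma)^\sigma$, which is optimal for integer $\sigma$. If instead we know only that each agent's normalized cumulative offline spending stays within $\varepsilon$ of linear, the optimal loss is $\Theta(\sqrt\varepsilon)$.

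Our proofs reduce the market to a pricing game for one agent. A minimax argument shows that the only obstruction in this game is a random profile whose identity is revealed gradually. Such an object gives both a martingale and a hard instance. The minimax step yields no bound on running time, so for spikes and bounded peaks we construct the prices directly.

### 1.1 Other Related Work

**Mixed arrival models.** Kumar et al. [KPSSV19] attain the upper bound of [EKM15] for unweighted fractional matching when the predictable part is known. Mirrokni, Oveis Gharan and Zadimoghaddam [MOZ12] ask for one algorithm that does well in each of the two pure models. Balseiro, Lu and Mirrokni [BLM23] analyze dual mirror descent under several kinds of nonstationary input. Hwang, Jaillet and Manshadi [HJM21] study one resource under partly random demand.

Our spike model is the Byzantine secretary model [BGSZ20, KM20]. For general packing programs in that model, Argue et al. [AGMS22] compete with the optimum of the random items alone. They obtain a constant ratio, and a ratio near one when few items are corrupted and further conditions hold. Molinaro [Mol21] proves guarantees with separate stochastic and adversarial terms for problems with convex costs. Our guarantee has that form, with exact constants for Budgeted Allocation.

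**Restrictions on timing.** Feng and Niazadeh [FN22] show that $1-(1-1/k)^k$ is optimal when items come in $k$ batches and each batch is seen before it is allocated. Our hard instance for bounded peaks is essentially a batch instance. Our algorithm, however, has no lookahead, and the arrival densities may overlap arbitrarily. Density bounds are standard in smoothed online learning [HRS21]. Benchmarks restricted by their spending pattern have been used to bound regret under a single budget [BLMSX25].

**Techniques.** Our accounting is the usual primal–dual one [BJN07]. We update prices by online gradient descent [Zin03], in the spirit of [AD15, BLM23]. Reductions to a single inventory appear in [LMSC22], and Lemma 5.2 is a one-way trading strategy in the sense of [EFKT01]. Equivalences between martingale inequalities and deterministic strategies are known in probability [ABPST13] and in online learning [RS17]. The numbers $1/e$ and $(1-1/k)^k$ are also the constants in Hill and Kertz's prophet inequalities for bounded dependent sequences [HK83]. Theorem 3.2 explains why the same constants occur in online matching.

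## 2 Preliminaries and Techniques

### 2.1 Model

An *instance* is a finite collection of independent random pairs $(T_i,W_i)$. Here $T_i\in[0,1]$ is the arrival time of item $i$. Its *menu* $W_i$ is a finite set of vectors $w\in\mathbb R_{\ge0}^Y$ that contains $0$ and satisfies $w_j\le\gamma c_j$ for all $j$, where $\gamma\le1$. The menu may depend on $T_i$. Except in Section 4, each $T_i$ has a density.

The algorithm knows $\gamma$ and the capacities. At time $T_i$ it sees only the time and the menu, and chooses $w_i\in W_i$. Its value is
$$
\mathrm{Alg}=\sum_j\min\Big(c_j,\sum_iw_{ij}\Big).
$$

Budgeted Allocation is the case where each option has at most one nonzero coordinate. In that case, enforcing hard capacities costs at most a factor $1-\gamma$. An instance is *unweighted* if, in addition, all nonzero weights are $1$ and all capacities are equal.

General menus also cover display ads with free disposal and weights in a known set $0=v_0<v_1<\dots<v_d$. This uses the usual level-set identity [DHKMY16]: the sum of an agent's top $N$ weights is $\sum_r(v_r-v_{r-1})\min(N,\#\{\text{weights}\ge v_r\})$.

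**Definition 2.1.** A *benchmark* is a collection of random vectors $w_i^*\ge0$, which may depend on the whole input, with two properties. Each $w_i^*$ is coordinatewise at most a convex combination of $W_i$, and $\mathbb E\sum_iw^*_{ij}\le c_j$ for each $j$. Its value is $\mathrm{Val}=\mathbb E\sum_{i,j}w^*_{ij}$. Its *spending measure* for agent $j$ is
$$
s_j(I)=\mathbb E\sum_iw^*_{ij}\mathbf 1[T_i\in I].
$$

The offline optimum, with any excess weight trimmed, is a benchmark. We always select it as a function of the menus alone.

**Definition 2.2.** A *profile* is a probability measure $f$ on $[0,1]$, identified with its density when it has one. We write $\langle p,f\rangle=\int p\,df$. An *$\mathcal F$-decomposition* of a benchmark writes each spending measure as a finite sum $s_j=\sum_hm_{jh}f_{jh}$, with $m_{jh}\ge0$ and $f_{jh}\in\mathcal F$.

Note that $\sum_hm_{jh}\le c_j$ and $\sum_{j,h}m_{jh}=\mathrm{Val}$. If menus are independent of arrival times, the optimum decomposes into the laws of the $T_i$. Assumptions on arrival times are therefore a special case of assumptions on profiles.

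The *optimal ratio* for a class of instances and benchmarks is the supremum of all $\rho$ such that, for every small enough $\gamma$, some randomized online algorithm has $\mathbb E\,\mathrm{Alg}\ge\rho\,\mathrm{Val}$ throughout the class.

### 2.2 Algorithms That Price Each Agent Separately

Throughout the paper, let
$$
K=\lfloor\gamma^{-2/3}\rfloor,\qquad\eta=K^{-1/2}.
$$
Then $K\gamma\le\gamma^{1/3}$ and $\eta\le\sqrt2\,\gamma^{1/3}$. We write $\operatorname{clip}(v)=\min(1,\max(0,v))$.

Each agent tracks its spending with a random counter. One *tick* of the counter stands for a $1/K$ fraction of its capacity. The agent is *open* until its $K$th tick and *closed* afterwards. A *history* is a sequence $\omega=(t_1<\dots<t_r)$ of $r\le K$ tick times.

**Definition 2.3.** A *pricing rule* gives an open agent a price in $[0,1]$, as a measurable function of the current time and the agent's strictly earlier ticks. A closed agent has price $1$. For a history $\omega$, let $p_\omega(t)$ be the resulting price path, and let
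$$
\beta(\omega)=\frac1K\sum_{t\in\omega}p_\omega(t).
$$
The rule has *loss at most $a$* on a profile $f$ if, for every $\omega$,
$$
\langle p_\omega,f\rangle\le\beta(\omega)+a. \tag{1}
$$

When all arrival times have densities, we require (1) only for the empty history and for Lebesgue-almost every history of each positive length. This suffices because a history is a tuple of arrival times of distinct items, so it avoids any fixed null set almost surely.

A rule defines the following algorithm, in which $p_j$ denotes the price path of agent $j$. When item $i$ arrives:

1. Choose $w_i\in W_i$ maximizing $\sum_j(1-p_j(T_i))w_{ij}$, with a fixed tie-breaking rule.
2. Draw $U_i$ uniformly from $(0,1]$. Give a tick to each open agent $j$ with $U_i\le Kw_{ij}/c_j$.

**Lemma 2.4.** *Suppose that arrival times are almost surely distinct, and that a rule has loss at most $a(f)\ge0$ on every $f\in\mathcal F$. Then, for every benchmark and every $\mathcal F$-decomposition,*
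$$
\mathbb E\,\mathrm{Alg}\ge\sum_{j,h}m_{jh}\big(1-a(f_{jh})-K\gamma-\eta\big).
$$

*Proof.* Let $c_j\ell_j$ be the weight that agent $j$ receives while open. Let $\omega_j$ be its history and $N_j$ its number of ticks. Put $V=\sum_jc_j\mathbb E\ell_j$.

Condition on the items and reveal the $U_i$ in order of arrival. Then $\ell_j-N_j/K$ is a sum of martingale differences. While $j$ is open, the difference for item $i$ has conditional variance at most $w_{ij}/(Kc_j)$. Hence $\mathbb E(\ell_j-N_j/K)^2\le\mathbb E\ell_j/K$. Since $N_j\le K$, the Cauchy–Schwarz and Markov inequalities give
$$
\mathbb E(\ell_j-1)^+\le\sqrt{\mathbb E\ell_j/K}\,\sqrt{\Pr(\ell_j>1)}\le\eta\,\mathbb E\ell_j .
$$
Thus $\mathbb E\,\mathrm{Alg}\ge(1-\eta)V$.

Let $u_i$ be the maximum in Step 1. Closed agents contribute nothing to $u_i$, so the tick probabilities give
$$
V=\sum_jc_j\,\mathbb E\beta(\omega_j)+\sum_i\mathbb Eu_i. \tag{2}
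$$
The vector $\bar w_i=\mathbb E[w_i^*\mid T_i,W_i]$ is at most a convex combination of $W_i$. Therefore $u_i\ge\sum_j(1-p_j(T_i))\bar w_{ij}$.

Let $p_j^{-i}$ be the price path when item $i$ is deleted and all other randomness is kept. This path is independent of $(T_i,W_i)$, and $p_j^{-i}(T_i)=p_j(T_i)$. If $U_i>K\gamma$, item $i$ causes no tick, and the two paths agree at all times. So $\mathbb Ep_j^{-i}(t)\le\mathbb Ep_j(t)+K\gamma$ for every $t$. It follows that
$$
\sum_i\mathbb Eu_i\ge\sum_j\int\big(1-K\gamma-\mathbb Ep_j(t)\big)\,s_j(dt).
$$
Substituting into (2), and using $c_j\ge\sum_hm_{jh}$, $\beta\ge0$ and (1), we get
$$
V\ge\sum_{j,h}m_{jh}\Big(1-K\gamma-\mathbb E\big[\langle p_j,f_{jh}\rangle-\beta(\omega_j)\big]\Big)
\ge\sum_{j,h}m_{jh}\big(1-K\gamma-a(f_{jh})\big).
$$
The last sum is at most $\mathrm{Val}$, so multiplying it by $1-\eta$ lowers it by at most $\eta\,\mathrm{Val}$. ∎

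## 3 Characterizing the Achievable Guarantees

**Definition 3.1.** A *tree* consists of a finite probability space, a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_R$ on it, and a partition of $[0,1]$ into consecutive intervals $I_1,\dots,I_R$. A *step martingale* is a $[0,1]$-valued martingale $(M_r)$ on a tree, viewed as the function $M(t)=M_r$ for $t\in I_r$.

Let $\mathcal F$ be a nonempty set of densities. A function $L:\mathcal F\to\mathbb R$ is *valid* if every step martingale satisfies
$$
\mathbb E\sup_{f\in\mathcal F}\big(\langle M,f\rangle-L(f)\big)\le\mathbb EM_1 .
$$

Taking $M\equiv0$ shows that a valid $L$ is nonnegative.

**Theorem 3.2.** *Let $\mathcal F$ be any nonempty set of densities, and let $L:\mathcal F\to\mathbb R$.*

*(i) If $L$ is valid, then for each $\gamma$ there is a pricing rule whose algorithm satisfies*
$$
\mathbb E\,\mathrm{Alg}\ge\sum_{j,h}m_{jh}\big(1-L(f_{jh})-4\gamma^{1/3}\big)
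$$
*for every instance, benchmark and $\mathcal F$-decomposition.*

*(ii) If $L$ is not valid, there is an $\varepsilon>0$ with the following property. For every integer $B\ge1$ and every online algorithm, some unweighted instance with capacities $B$ has an optimum with an $\mathcal F$-decomposition for which*
$$
\mathbb E\,\mathrm{Alg}\le\sum_{j,h}m_{jh}\big(1-L(f_{jh})-\varepsilon\big).
$$

Guarantees of this additive form suffice whenever the mixture of traffic is known. Let $\mathcal F_1,\dots,\mathcal F_d$ be nonempty sets of densities, which we call classes. A benchmark has *shares* $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_d)$ if the pieces of some decomposition can be split into $d$ parts, where part $k$ has profiles in $\mathcal F_k$ and value $\lambda_k\mathrm{Val}$. Define
$$
\mathcal W(\boldsymbol\lambda)=\sup\,\mathbb E\big[\langle M,f\rangle-M_1\big].
$$
The supremum is over trees carrying a step martingale $M$, a random class $k$ with law $\boldsymbol\lambda$, and a random profile $f\in\mathcal F_k$. The class and the profile need not be adapted. For a single class this is
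$$
\mathcal W(\mathcal F)=\sup_M\ \mathbb E\Big[\sup_{f\in\mathcal F}\langle M,f\rangle-M_1\Big].
$$

**Corollary 3.3.** *For known classes and known positive rational shares $\boldsymbol\lambda$, the optimal ratio is $1-\mathcal W(\boldsymbol\lambda)$. It is the same for unweighted instances, weighted instances and general menus.*

Both directions rest on one identity. For a random profile $f$ on a tree, define its *predicted demand* by
$$
D=\sum_{r=1}^Rd_r,\qquad d_r=\mathbb E[f(I_r)\mid\mathcal G_r].
$$
The profile always has total mass $1$. In contrast, $D$ only has mean $1$, and the loss is the amount by which it overflows.

**Lemma 3.4.** *For a fixed tree and random profile, $\max_M\mathbb E[\langle M,f\rangle-M_1]=\mathbb E(D-1)^+$.*

*Proof.* We have $\mathbb E\langle M,f\rangle=\sum_r\mathbb E[M_rd_r]=\mathbb E[M_RD]$. The objective is therefore $\mathbb E[M_R(D-1)]$. It is maximized by $M_r=\Pr(D>1\mid\mathcal G_r)$. ∎

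### 3.1 From Martingale Inequalities to Pricing Rules

We first construct a rule for a known joint distribution of the history and the profile. Write
$$
\Gamma(p;\omega,f)=\langle p_\omega,f\rangle-\beta(\omega)-L(f).
$$

**Lemma 3.5.** *Let $L$ be valid. Let $(\omega,f)$ be a random history and profile, where $f$ takes finitely many values in $\mathcal F$. Then some rule $p$ has $\mathbb E\,\Gamma(p;\omega,f)\le\eta$.*

*Proof.* Split $[0,1]$ into $R$ equal intervals. Let $x_r$ be $1/K$ times the number of ticks in $I_r$, and let $\mathcal G_r=\sigma(x_1,\dots,x_{r-1})$. The tuple $(f,x_1,\dots,x_R)$ takes finitely many values, so it defines a tree. Validity and Lemma 3.4 give
$$
\mathbb E(D-1)^+\le\mathbb EL(f). \tag{3}
$$
Regard $d_r$ as a function of $x_1,\dots,x_{r-1}$, equal to $0$ on values of probability zero. With $\zeta=\sqrt K/2$, put
$$
z_1=\tfrac12,\qquad z_{r+1}=\operatorname{clip}\big(z_r-\zeta(d_r-x_r)\big).
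$$
Our rule quotes $z_r$ throughout $I_r$, as long as the agent is open.

Let $r^*$ index the interval containing the $K$th tick, with $r^*=R$ if there is no such tick. Put $\tilde z_r=z_r$ for $r\le r^*$, and $\tilde z_r=1$ otherwise. Then $\tilde z_r$ is $\mathcal G_r$-measurable, and it equals the price on $I_r$ for every $r\ne r^*$. Let $\mu$ be the largest possible value of any $f(I_r)$. We obtain
$$
\mathbb E\langle p_\omega,f\rangle\le\mathbb E\sum_r\tilde z_rd_r+\mu,
\qquad
\beta(\omega)=\sum_{r\le r^*}z_rx_r. \tag{4}
$$

For any $z\in[0,1]$,
$$
(z_{r+1}-z)^2\le(z_r-z)^2-2\zeta(z_r-z)(d_r-x_r)+\zeta^2(d_r-x_r)^2.
$$
Summing this up to $r^*$ gives, on every outcome,
$$
\sum_{r\le r^*}(z_r-z)(d_r-x_r)\le\mathcal R:=\frac1{8\zeta}+\frac\zeta2\sum_r(d_r^2+x_r^2).
$$
If the agent never closes, take $z=0$. If it closes, take $z=1$ and use $\sum_rx_r=1$. In both cases,
$$
\sum_r\tilde z_rd_r-\beta(\omega)\le(D-1)^++\mathcal R .
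$$
Together with (3) and (4), this gives $\mathbb E\Gamma\le\mu+\mathbb E\mathcal R$.

Now let $R\to\infty$. There are finitely many densities, so $\mu\to0$. Also $\mathbb E\sum_rd_r^2\le\mu\,\mathbb ED=\mu$. The sum $\sum_rx_r^2$ is at most $1$, and it is at most $1/K$ once the intervals separate the ticks. Hence
$$
\limsup_{R\to\infty}(\mu+\mathbb E\mathcal R)\le\frac1{8\zeta}+\frac\zeta{2K}=\frac\eta2 ,
$$
and a large enough $R$ proves the lemma. ∎

**Lemma 3.6.** *If $L$ is valid, a single rule has loss at most $L(f)+\eta$ on every $f\in\mathcal F$, in the almost-everywhere sense.*

*Proof.* Let $\Delta_r$ be the set of histories of length $r$, with Lebesgue measure, and give $\Delta_0$ mass $1$. Appending the current time to the earlier ticks identifies a rule with a $[0,1]$-valued function on $\Delta_1\cup\dots\cup\Delta_K$. These functions form a convex, weak-$*$ compact subset $\mathcal P$ of $L^\infty$.

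A *test* is a pair $(f,H)$, where $f\in\mathcal F$ and $H$ is a set of histories of positive measure. Its value at $p$ is the average of $\Gamma(p;\omega,f)$ over $\omega\in H$. By Fubini's theorem, this value is a constant plus the integral of $p$ against an integrable function. It is therefore affine and weak-$*$ continuous.

Take $n$ tests. Their values map $\mathcal P$ onto a compact convex subset of $\mathbb R^n$. Suppose that this set misses $(-\infty,\eta]^n$. By separation, some convex combination of the tests exceeds $\eta$ on all of $\mathcal P$. But such a combination equals $\mathbb E\Gamma(p;\omega,f)$ for a random pair $(\omega,f)$, which contradicts Lemma 3.5.

So for any finitely many tests, some rule keeps all their values at most $\eta$. By compactness, one rule does so for all tests. For this rule and each $f$, the set $\{\omega:\Gamma(p;\omega,f)>\eta\}$ is null. ∎

Lemmas 2.4 and 3.6 prove Theorem 3.2(i), since $K\gamma+2\eta\le4\gamma^{1/3}$.

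### 3.2 Hardness

The next construction generalizes the triangular instance of [KVV90].

**Lemma 3.7.** *Fix a tree with rational probabilities and a random density $f$ on it. For every $B$ and every online algorithm, there is an unweighted instance with capacities $B$ such that:*

- *the optimum fills every agent;*
- *the profile of a uniformly chosen agent has the law of $f$; and*
- $\mathbb E\,\mathrm{Alg}\le\big(1-\mathbb E(D-1)^+\big)\mathrm{Val}$.

*If each possible value of $f$ is supported within one interval of the tree, every item has a fixed neighborhood.*

*Proof.* By duplicating outcomes, we may assume that the probability space is uniform on $n$ *positions*. Call the atoms of $\mathcal G_r$ the *groups* at level $r$. Place $n$ agents in the positions by a uniformly random bijection.

Each position $s$ owns $B$ items, whose arrival times are independent with density $f_s$. An item of $s$ that arrives during $I_r$ is adjacent to the agents in the level-$r$ group of $s$. Giving every item to its owner fills all agents and produces the required profiles. The statement about fixed neighborhoods is immediate.

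Fix the arrival times and the algorithm's coins. Its decisions through $I_r$ depend on the bijection only through the sets of agents that occupy the level-$r$ groups. Given these sets, the agent in position $s$ is uniform within its group $G$. So the expected number of items it receives during $I_r$ is at most $1/|G|$ times the number of items of $G$ that arrive then. Averaging over arrival times, this bound becomes
$$
\frac B{|G|}\sum_{s'\in G}f_{s'}(I_r)=B\,d_r(s).
$$
The expected revenue from position $s$ is therefore at most $B\min(1,D(s))$. Since $\mathbb ED=1$, summing over positions gives $nB\big(1-\mathbb E(D-1)^+\big)$. Some fixed bijection does no better than this average. ∎

*Proof of Theorem 3.2(ii).* Take a martingale that violates validity. At each outcome, choose $f$ close enough to the supremum that $\mathbb E[\langle M,f\rangle-M_1]>\mathbb EL(f)$. Lemma 3.4 gives $\mathbb E(D-1)^+>\mathbb EL(f)$. After null outcomes are deleted, both sides are continuous in the outcome probabilities, so we may make these rational. Apply Lemma 3.7, with $\varepsilon$ equal to the difference of the two sides. ∎

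*Proof of Corollary 3.3.* The upper bound follows from Lemmas 3.4 and 3.7. The shares are rational, so we can make the outcome probabilities rational without changing the class totals.

For the lower bound, note that $\mathcal W$ is bounded and concave on the simplex. Indeed, two trees can be refined to common intervals and then mixed by a coin revealed in $\mathcal G_1$. Since $\boldsymbol\lambda$ is in the relative interior, there are numbers $L_k$ with $\mathcal W(\boldsymbol\mu)\le\sum_k\mu_kL_k$ for all $\boldsymbol\mu$, and with equality at $\boldsymbol\lambda$.

Put $L(f)=\min\{L_k:f\in\mathcal F_k\}$. For any step martingale and any random profile, let $\boldsymbol\mu$ be the law of the minimizing class. Then
$$
\mathbb E[\langle M,f\rangle-M_1]\le\mathcal W(\boldsymbol\mu)\le\mathbb EL(f).
$$
Thus $L$ is valid, and Theorem 3.2(i) gives the ratio $1-\mathcal W(\boldsymbol\lambda)-4\gamma^{1/3}$. ∎

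## 4 Robust Budgeted Allocation without a Forecast

We now split the items into a steady set $S$ and an adversarial set $A$. Each item of $S$ has a uniform arrival time, independent of its menu. This covers both random order and an unknown i.i.d. distribution. The items of $A$ have arbitrary laws. In particular, they may have fixed menus and fixed times. We require only that items are independent and that arrival times are almost surely distinct. The algorithm knows neither the labels nor the sizes of the two sets.

Write the expected optimum as $\mathrm{Val}=\mathrm{Val}_S+\mathrm{Val}_A$, according to which items supply it. Following [EKM15], we say that the instance is *at least $\lambda$-stochastic* if some optimum has $\mathrm{Val}_S\ge\lambda\,\mathrm{Val}$.

**Theorem 4.1.** *For every $\alpha\in[1/e,1]$, the rule of Section 4.1 gives*
$$
\mathbb E\,\mathrm{Alg}\ge(2-\alpha+\ln\alpha)\,\mathrm{Val}_S+(1-\alpha)\,\mathrm{Val}_A-6\gamma^{1/3}\,\mathrm{Val}. \tag{5}
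$$
*With $\alpha=\max(\lambda,1/e)$, its ratio on instances that are at least $\lambda$-stochastic is at least $\rho(\lambda)-6\gamma^{1/3}$. No online algorithm has a ratio above $\rho(\lambda)$ on this class, even for unweighted instances with fixed neighborhoods and identical steady items.*

### 4.1 The Algorithm

Let $\kappa=1+\ln\alpha\in[0,1]$. Besides its counter, an agent keeps a *bucket level* $y\in[0,1]$, initially $0$, and an *account* $Q$, initially $\alpha$. Write $\bar Q=\min(Q,1)$. While the agent is open, it follows three rules.

- Its price is $p=y\bar Q$.
- At a tick with price $p$, it sets $Q\leftarrow Q+\eta^2p$ and $y\leftarrow\min(1,y+\eta)$.
- Between ticks, while $y>0$, the bucket drains according to $\eta\,\dot y=-x(y)$, where
$$
x(y)=\frac{\kappa}{\max(\kappa,1-y)}.
$$
If $\kappa=0$, we set $x\equiv0$.

The account grows exponentially with spending when the bucket is full, and it protects against spikes. The bucket lowers the price when spending slows down. At $\alpha=1/e$ the bucket never drains, and we essentially recover the rule of [MSVV07]. At $\alpha=1$ the rule simply paces the budget evenly.

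**Lemma 4.2.** *For every history $\omega$,*
$$
\sup_tp_\omega(t)\le\beta(\omega)+\alpha+2\eta,
\qquad
\int_0^1p_\omega\,dt\le\beta(\omega)+\alpha-\kappa+2\eta .
$$

*Proof.* Since $\eta^2=1/K$, the final account is $Q^*=\alpha+\beta(\omega)$.

*Case 1: the agent closes, at time $\tau$.* Let $y_1,\dots,y_K$ be the bucket levels just before the ticks, and put $J=\int_0^\tau\min(\kappa,1-y)\,dt$.

The nonnegative quantity $\frac\eta2(1-y)^2$ starts at $\eta/2$. Between ticks, it rises at rate at most $(1-y)x(y)=\min(\kappa,1-y)$. At tick $r$, it falls by at least $\eta^2(1-y_r)-\eta^3/2$. Summing over the $K=\eta^{-2}$ ticks gives
$$
\eta^2\sum_ry_r\ge1-J-\eta. \tag{6}
$$

Define $\Lambda(Q)=\ln Q$ for $Q\le1$, and $\Lambda(Q)=Q-1$ for $Q\ge1$. Then $\Lambda'(Q)=1/\bar Q$ and $\Lambda(Q)\le Q-1$. A tick multiplies $\bar Q$ by at most $1+\eta^2$. Hence tick $r$ raises $\Lambda(Q)$ by at least
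$$
\frac{\eta^2y_r}{1+\eta^2}\ge\eta^2y_r-\eta^4.
$$
Using $\Lambda(\alpha)=\kappa-1$ and (6), we obtain
$$
Q^*\ge1+\kappa-J-2\eta .
$$
The first inequality of the lemma now follows from $J\le\kappa$. For the second, recall that $p_\omega\le y$ before $\tau$ and $p_\omega=1$ after $\tau$. This gives $J\le1-\int_0^1p_\omega\,dt$.

*Case 2: the agent never closes.* The first inequality holds because $p\le Q\le Q^*$ at all times. For the second, let $g_0=\kappa/\alpha\in[0,1]$. We claim that
$$
1-g_0-y+g_0\,y\,x(y)\ge0\qquad\text{for all }y\in[0,1]. \tag{7}
$$
This is clear if $\kappa=0$. If $x(y)=1$, the left side is $(1-g_0)(1-y)$. Otherwise $x(y)=\kappa/u$ with $u=1-y$, and the left side equals
$$
u+\frac{g_0\kappa}u-g_0(1+\kappa)\ \ge\ 2\sqrt{g_0\kappa}-g_0(1+\kappa)\ =\ g_0\big(2\sqrt\alpha-1-\kappa\big).
$$
This is nonnegative because $\sqrt\alpha=e^{(\kappa-1)/2}\ge(1+\kappa)/2$, which proves (7).

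Now let $g(t)=g_0+(1-g_0)t$, and consider the potential
$$
\Phi(t)=g(t)\,Q-\int_0^tp\,ds+\frac\eta2\,g(t)\,\bar Q\,(1-y^2).
$$
Between ticks, (7) gives
$$
\dot\Phi\ge(1-g_0)Q-y\bar Q+g\bar Q\,y\,x(y)\ge0 .
$$
At a tick, the first term rises by $g\bar Q\eta^2y$. The last term falls by at most $g\bar Q(\eta^2y+\eta^3/2)$, since $\bar Q$ does not decrease. All ticks together therefore lower $\Phi$ by at most $\eta/2$.

The potential starts at a value of at least $g_0\alpha=\kappa$. It ends at a value of at most $Q^*-\int_0^1p\,dt+\eta/2$. Hence $\int_0^1p\,dt\le Q^*-\kappa+\eta$. ∎

The rule thus has loss at most $\alpha+2\eta$ on every profile, including those with atoms. On the uniform profile, its loss is at most $\alpha-\kappa+2\eta$. The steady part of each spending measure is uniform, because the optimum depends only on the menus. Lemma 2.4 now gives (5), since $K\gamma+3\eta\le6\gamma^{1/3}$.

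If $\mathrm{Val}_S\ge\lambda\,\mathrm{Val}$, the main terms of (5) are at least $(1-\alpha+\kappa\lambda)\mathrm{Val}$. For $\alpha=\max(\lambda,1/e)$, this equals $\rho(\lambda)\mathrm{Val}$.

### 4.2 Hardness without a Forecast

In the hard instance of [EKM15], the spike comes last. Without a forecast, the worst spike comes first.

It suffices to treat $\lambda\ge1/e$, since the class of instances grows as $\lambda$ decreases. Take $n$ equally likely positions, and let $d=\lfloor(1-\lambda)n\rfloor$. For a small $\xi>0$, split $[0,\xi]$ into intervals $I_1,\dots,I_d$, and let $I_{d+1}$ be the rest of $[0,1]$. At level $r$, the positions $r,\dots,n$ form one group and the others are singletons. Position $s$ has the uniform profile on $I_{\min(s,d+1)}$.

Every position $s>d$ has
$$
D(s)=1+\sum_{r=1}^d\frac1{n-r+1}.
$$
Hence $\mathbb E(D-1)^+\ge\lambda\ln(1/\lambda)-o(1)$ as $n\to\infty$. Lemma 3.7 gives an instance with fixed neighborhoods on which the ratio is at most $\rho(\lambda)+o(1)$.

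The items of the last $n-d$ positions are identical, and they supply at least a $\lambda$ fraction of the optimum. Make them steady by replacing their arrival law with the uniform law on $[0,1]$, keeping their neighborhood. This changes the input distribution by at most $nB\xi$ in total variation, so it changes the ratio by at most that amount. Letting $\xi\to0$ and then $n\to\infty$ completes the proof of Theorem 4.1. ∎

## 5 Traffic with Bounded Peaks or Bounded Drift

Let $\mathcal F_\sigma$ be the set of densities bounded by $\sigma$. If arrival times are independent of menus and have densities in $\mathcal F_\sigma$, then the optimum has an $\mathcal F_\sigma$-decomposition.

**Theorem 5.1.** *Let $\sigma>1$ and $\theta=(1-1/\sigma)^\sigma$. An explicit rule, depending on $\sigma$ and $\gamma$, has ratio at least $1-\theta-4\gamma^{1/3}$ against every benchmark with an $\mathcal F_\sigma$-decomposition. For integer $\sigma$, no algorithm beats $1-\theta$, even on unweighted instances with fixed neighborhoods and arrival densities in $\mathcal F_\sigma$.*

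The rule paces the agent toward a spending rate computed from its own past prices. For a measurable path $p:[0,1]\to[0,1]$, define
$$
q(t)=\min\big\{z\ge\theta:\ |\{s\le t:p(s)>z\}|\le1/\sigma\big\},
\qquad
x(t)=\sigma\Big(1-\frac{q(t)}{\max(p(t),q(t))}\Big).
$$

**Lemma 5.2.** *For every path $p$, we have $\int_0^1x\,dt\le1$, and $\int_0^1px\,dt\ge\langle p,f\rangle-\theta$ for all $f\in\mathcal F_\sigma$.*

*Proof.* For $z\ge\theta$, let $E_z=\{t:q(t)\le z<p(t)\}$. This set consists of the first $1/\sigma$ units of time at which $p>z$, or of all such times if there are fewer. Hence $|E_z|=\min(1/\sigma,|\{p>z\}|)$. It follows that
$$
\int px\,dt=\sigma\int(p-q)^+dt=\sigma\int_\theta^1|E_z|\,dz\ge\int_\theta^1f(\{p>z\})\,dz\ge\langle p,f\rangle-\theta .
$$
Next, put $v=\ln(\max(p,q)/q)$. Then
$$
\int v\,dt=\int_\theta^1\frac{|E_z|}z\,dz\le\frac1\sigma\ln\frac1\theta=-\ln\Big(1-\frac1\sigma\Big).
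$$
Since $x=\sigma(1-e^{-v})$, Jensen's inequality gives $\int x\,dt\le1$. ∎

*Proof of Theorem 5.1.* Let $N(t)$ count the ticks before time $t$. While the agent is open, set
$$
p(t)=\operatorname{clip}\big(u(t)/\eta\big),\qquad u(t)=\frac{N(t)}K-\int_0^tx\,ds .
$$
The map $p\mapsto q$ uses only the past and is $1$-Lipschitz in the supremum norm. Since $q\ge\theta>0$, the map $p\mapsto x$ is Lipschitz too. Picard iteration therefore gives a unique solution for each history, and this defines a rule.

Let $\Pi(u)=\int_0^u\operatorname{clip}(v/\eta)\,dv$, so that $\Pi(u)\ge\max(0,u-\eta/2)$. Between ticks, $\Pi(u)$ falls at rate $px$. At a tick, it rises by at most $p/K+\eta^3/2$. Let $\tau$ be the closing time, or $1$ if the agent stays open. Let $u^*$ be the value of $u$ at $\tau$, counting all ticks. Then
$$
\int_0^\tau px\,dt+\Pi(u^*)\le\beta(\omega)+\eta/2 .
$$
If the agent closes, apply Lemma 5.2 to the entire path $p_\omega$. It gives $u^*=1-\int_0^\tau x\,dt\ge\int_\tau^1px\,dt$. So, whether or not the agent closes, $\int_0^1px\,dt\le\beta(\omega)+\eta$. By Lemma 5.2, the loss on $\mathcal F_\sigma$ is at most $\theta+\eta$. Lemma 2.4 gives the claimed ratio.

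For the hardness result, take $\sigma$ equal intervals. Let $G$ be the minimum of $\sigma$ and a geometric variable on $\{1,2,\dots\}$ with success probability $1/\sigma$. Let $\mathcal G_r$ reveal $\min(G,r)$, and let $f$ be uniform on $I_G$. The event $G=\sigma$ has probability $(1-1/\sigma)^{\sigma-1}$. On this event, $D=1+(\sigma-1)/\sigma$. Thus $\mathbb E(D-1)^+\ge\theta$, and Lemma 3.7 applies with fixed neighborhoods. ∎

Finally, we compare two ways in which spending can be nearly uniform. Let $\mathcal C_\varepsilon$ be the set of densities whose distribution function $F$ satisfies $|F(t)-t|\le\varepsilon$ for all $t$. This is an analogue, for profiles, of the $\varepsilon$-close sequences of [EKM15].

**Theorem 5.3.** *As $\varepsilon\to0$, the optimal ratio against benchmarks with an $\mathcal F_{1+\varepsilon}$-decomposition is $1-(1+o(1))\,\varepsilon/e$. Against benchmarks with a $\mathcal C_\varepsilon$-decomposition, it is $1-\Theta(\sqrt\varepsilon)$.*

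*Proof.* By Corollary 3.3, it suffices to estimate $\mathcal W$. Note that $\mathbb E[\langle M,f\rangle-M_1]=\mathbb E\langle M,f-1\rangle$.

The map $f\mapsto g=(1+\varepsilon-f)/\varepsilon$ is a bijection from $\mathcal F_{1+\varepsilon}$ to $\mathcal F_{1+1/\varepsilon}$. It satisfies $\langle M,f-1\rangle=\varepsilon\langle1-M,g-1\rangle$. Hence
$$
\mathcal W(\mathcal F_{1+\varepsilon})=\varepsilon\,\mathcal W(\mathcal F_{1+1/\varepsilon}).
$$
The quantity $\mathcal W(\mathcal F_\sigma)$ is nondecreasing in $\sigma$. By Theorem 5.1, it equals $(1-1/\sigma)^\sigma$ at integers. It therefore tends to $1/e$, which proves the first statement.

For $\mathcal C_\varepsilon$, extend $M$ to be constant on each side of $[0,1]$. The function $V(t)=\mathbb EM(t)^2$ is nondecreasing, with total increase at most $1/4$. For $f\in\mathcal C_\varepsilon$, we have $\langle M,f\rangle=\int_0^1M(F^{-1}(u))\,du$ and $|F^{-1}(u)-u|\le\varepsilon$. Doob's $L^2$ inequality and Cauchy–Schwarz give
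$$
\begin{aligned}
\mathbb E\sup_f\langle M,f\rangle-\mathbb EM_1
&\le\int_0^1\mathbb E\sup_{|s-u|\le\varepsilon}|M(s)-M(u-\varepsilon)|\,du\\
&\le2\int_0^1\sqrt{V(u+\varepsilon)-V(u-\varepsilon)}\,du\ \le\ \sqrt{2\varepsilon}.
\end{aligned}
$$

For the other direction, split $[0,1]$ into $n=\lceil1/\varepsilon\rceil$ equal blocks, and let $b=\lceil\sqrt{2n}\,\rceil$. Start $M$ at $1/2$. At the midpoint of each block, let it take a fair step of size $1/(2b)$, unless it has already reached $0$ or $1$. By Chebyshev's inequality, it reaches an endpoint with probability at most $n/b^2\le1/2$.

In each block, let $f$ equal $2$ on a half where $M$ is largest, and $0$ on the other half. Then $f\in\mathcal C_\varepsilon$. Each step taken contributes $1/(4bn)$ to $\langle M,f-1\rangle$, and at least $n/2$ steps are taken in expectation. Hence $\mathcal W(\mathcal C_\varepsilon)\ge1/(8b)=\Omega(\sqrt\varepsilon)$. ∎
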